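# A SHORT PROOF OF STRONG CONVERGENCE FOR MONOTONE OPERATORS AND A STRICTLY PSEUDO-NONSPREADING MAPPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed convex subset of a real Hilbert space. Let $A$ be $\alpha$-inverse strongly monotone on $C$, let $B$ be maximal monotone with domain in $C$, and let $T:C\to C$ be $k$-strictly pseudo-nonspreading, with $F(T)\cap(A+B)^{-1}(0)\neq\emptyset$. Ezeora's algorithm combines a forward-backward step, a Cesàro mean of the iterates of $\beta I+(1-\beta)T$ with $\beta\in[k,1)$, and a Halpern step. We give a short, self-contained proof that it converges strongly under the original conditions: the step sizes lie in a compact subinterval of $(0,2\alpha)$, and the Halpern weights tend to zero and have divergent sum. The proof uses one inequality for $T$, one for the pair $(A,B)$, and one scalar recursion.

**Keywords:** monotone operators; strictly pseudo-nonspreading mappings; Halpern iteration; Cesàro means.

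**2010 AMS Subject Classification:** 47H05, 47H09, 47J25.

## 1. Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The arrows $\to$ and $\rightharpoonup$ indicate strong and weak convergence, and $F(T)$ is the fixed point set of a mapping $T$.

Given $k\in[0,1)$, a mapping $T:C\to C$ is *$k$-strictly pseudo-nonspreading* [14] if, for all $x,y\in C$,

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(x-Tx)-(y-Ty)\|^2+2\langle x-Tx,\,y-Ty\rangle. \tag{1}$$

For $k=0$ this is equivalent to $2\|Tx-Ty\|^2\le\|Tx-y\|^2+\|Ty-x\|^2$, and $T$ is then called *nonspreading*.

Given $\alpha>0$, a mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone* if

$$\langle Ax-Ay,\,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad\forall\,x,y\in C. \tag{2}$$

A set-valued operator $B$ with domain $D(B)$ is *monotone* if $\langle x^*-y^*,x-y\rangle\ge0$ whenever $x^*\in Bx$ and $y^*\in By$. It is *maximal monotone* if, in addition, it has no proper monotone extension. Its resolvents are $J_s=(I+sB)^{-1}$, $s>0$.

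Halpern [7] introduced the scheme $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$ to obtain strong convergence to a fixed point of a nonexpansive mapping. Kurokawa and Takahashi [9] treated nonspreading mappings by using Cesàro means of the iterates of $T$. Osilike and Isiogugu [14] carried this over to the class (1).

For nonexpansive $T$, Takahashi *et al.* [15] approximated points of $F(T)\cap(A+B)^{-1}(0)$ in norm. Liu *et al.* [11] took up the same problem for nonspreading $T$. Ezeora [5, Theorem 3.1] extended their result to the class (1), and his theorem is our subject. Related schemes appear in Hong [8] and in Ezeora *et al.* [6].

The argument in [5] has five steps and draws on a list of eight quoted lemmas. It tries to control the residuals along a subsequence by comparing $\|x_n-p\|$ with $\|x_{n+1}-p\|$, where $p$ is a solution. This comparison is not fully justified there (Remark 3.4). The general theorem of Aoyama *et al.* [2] on Halpern iterations does not apply directly either (Remark 3.5).

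Our proof avoids the comparison by measuring the error just *after* the forward-backward step. One cycle then consists of a mean, a Halpern step and a forward-backward step, in that order, and both constraints can be tested at the same point $x_{n+1}$. This point is close to a long Cesàro mean, which takes care of $T$. It is also the input of the forward-backward step, whose residual appears in the recursion and takes care of $A+B$.

We need no estimate of $\|x_{n+1}-x_n\|$, no case distinction based on Maingé's lemma [12], and no quoted demiclosedness principle. The individual ingredients are known and are credited in Remark 3.6. Our contribution is their arrangement.

## 2. Preliminaries

We take only three textbook facts for granted (see [3]).

**(F1)** If $B$ is maximal monotone and $s>0$, then $J_s$ is a single-valued mapping of $H$ into $D(B)$ (Minty [13]).

**(F2)** Every bounded sequence in $C$ has a subsequence converging weakly to a point of $C$.

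**(F3)** If $K\subset H$ is nonempty, closed and convex, each $u\in H$ has a unique nearest point $P_Ku$ in $K$, and $\langle u-P_Ku,\,w-P_Ku\rangle\le0$ for all $w\in K$.

**Lemma 2.1.** *Let $T:C\to C$ be $k$-strictly pseudo-nonspreading and let $\beta\in[k,1)$. Put*

$$T_\beta=\beta I+(1-\beta)T,\qquad M_n=\frac1n\sum_{i=0}^{n-1}T_\beta^i .$$

(i) *If $p\in F(T)$ and $x\in C$, then $\|T_\beta x-p\|\le\|x-p\|$, and hence $\|M_nx-p\|\le\|x-p\|$.*

(ii) *If $\{v_j\}\subset C$ is bounded, $n_j\to\infty$ and $M_{n_j}v_j\rightharpoonup w\in C$, then $w\in F(T)$.*

*Proof.* For $x,w\in C$, put

$$\lambda=1-\beta,\qquad f=x-Tx,\qquad g=w-Tw,\qquad q=w-(1+\lambda)g .$$

Note that $q$ does not depend on $x$. Substituting $Tx-Tw=(x-w)-(f-g)$ in (1) and using $\lambda\le1-k$, we get

$$E:=2\langle f-g,\,x-w\rangle+2\langle f,g\rangle-\lambda\|f-g\|^2\ge0 .$$

Since $T_\beta x=x-\lambda f$,

$$\begin{aligned}
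\|x-q\|^2-\|T_\beta x-q\|^2&=2\lambda\langle f,\,x-w+(1+\lambda)g\rangle-\lambda^2\|f\|^2\\
&=\lambda E+\lambda^2\|g\|^2+2\lambda\langle g,\,x-w\rangle\\
&\ge\lambda^2\|g\|^2+2\lambda\langle g,\,x-w\rangle .
\end{aligned}\tag{3}$$

(i) Take $w=p$ in (3), so that $g=0$ and $q=p$.

(ii) Average (3) over $x=T_\beta^iv_j$, $0\le i<n_j$. The left side telescopes, so

$$\frac{\|v_j-q\|^2}{n_j}\ge\lambda^2\|g\|^2+2\lambda\langle g,\,M_{n_j}v_j-w\rangle .$$

Letting $j\to\infty$ gives $g=0$. ∎

**Lemma 2.2.** *Let $A:C\to H$ be $\alpha$-inverse strongly monotone and let $B$ be maximal monotone with $D(B)\subset C$. For $s>0$, put $G_s=J_s(I-sA):C\to C$. Then $F(G_s)=(A+B)^{-1}(0)$, and the following hold.*

(i) *If $p\in(A+B)^{-1}(0)$ and $x\in C$, then*

$$\|G_sx-p\|^2+\Big(1-\frac{s}{2\alpha}\Big)\|x-G_sx\|^2\le\|x-p\|^2 .$$

(ii) *If $\{v_j\}\subset C$, $v_j\rightharpoonup w\in C$, $\inf_js_j>0$ and $v_j-G_{s_j}v_j\to0$, then $w\in(A+B)^{-1}(0)$.*

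*Proof.* By (F1), $G_s$ is well defined, and $z=G_sx$ if and only if $(x-z)/s-Ax\in Bz$. Taking $z=x$ identifies $F(G_s)$.

Let $x,x'\in C$ and $s,t>0$, and put $r=x-G_sx$, $r'=x'-G_tx'$. The monotonicity of $B$ and (2) give

$$\begin{aligned}
\Big\langle\frac rs-\frac{r'}t,\;G_sx-G_tx'\Big\rangle&\ge\langle Ax-Ax',\,(x-x')-(r-r')\rangle\\
&\ge\alpha\|Ax-Ax'\|^2-\|Ax-Ax'\|\,\|r-r'\|\\
&\ge-\frac{\|r-r'\|^2}{4\alpha}.
\end{aligned}\tag{4}$$

(i) Take $x'=p$, so that $r'=0$. Then (4) gives $2\langle r,G_sx-p\rangle\ge-\frac{s}{2\alpha}\|r\|^2$. Insert this in the identity

$$\|x-p\|^2=\|G_sx-p\|^2+2\langle r,G_sx-p\rangle+\|r\|^2 .$$

(ii) Take $x=v_j$, $s=s_j$, $x'=w$ and $t=\alpha$. As $j\to\infty$, both $r$ and $r/s_j$ tend to $0$ in norm, while $G_{s_j}v_j-G_\alpha w\rightharpoonup w-G_\alpha w=r'$. In the limit, (4) reads $-\|r'\|^2/\alpha\ge-\|r'\|^2/(4\alpha)$. Hence $r'=0$, that is, $w\in F(G_\alpha)$. ∎

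## 3. Main results

The following is Theorem 3.1 of [5], with a misprint in the definition of $y_n$ corrected (see Remark 3.3).

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $A:C\to H$ be $\alpha$-inverse strongly monotone, let $B$ be maximal monotone with $D(B)\subset C$, and let $T:C\to C$ be $k$-strictly pseudo-nonspreading. Assume that $\Omega:=F(T)\cap(A+B)^{-1}(0)\ne\emptyset$. Fix $\beta\in[k,1)$ and put $T_\beta=\beta I+(1-\beta)T$. Starting from any $x_1,u\in C$, define for $n\ge1$*

$$\begin{aligned}
z_n&=J_{\sigma_n}(I-\sigma_nA)x_n,\\
y_n&=\frac1n\sum_{i=0}^{n-1}T_\beta^iz_n,\\
x_{n+1}&=\alpha_nu+(1-\alpha_n)y_n,
\end{aligned}\tag{5}$$

*where $\{\alpha_n\}\subset(0,1)$ and $\{\sigma_n\}$ satisfy*

(i) $\alpha_n\to0$; (ii) $\sum_{n=1}^\infty\alpha_n=\infty$; (iii) $0<a\le\sigma_n\le b<2\alpha$ *for some constants $a,b$ and all $n$.*

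*Then $\Omega$ is closed and convex, and $x_n\to P_\Omega u$.*

*Proof.* In the notation of Section 2, $z_n=G_{\sigma_n}x_n$ and $y_n=M_nz_n$.

**STEP I: $\Omega$ is closed and convex, and the iterates are bounded.** We have $\Omega=F(T_\beta)\cap F(G_\alpha)$. For $R=T_\beta$ and for $R=G_\alpha$,

$$F(R)=\bigcap_{x\in C}\{w\in C:\|Rx-w\|^2\le\|x-w\|^2\}.$$

Indeed, "$\subset$" follows from part (i) of the two lemmas, and "$\supset$" follows by taking $x=w$. Each of these inequalities is affine in $w$, so $\Omega$ is closed and convex.

Put $p=P_\Omega u$ and $c=1-b/(2\alpha)>0$. By Lemmas 2.1(i) and 2.2(i),

$$\|y_n-p\|\le\|z_n-p\|,\qquad\|z_n-p\|^2+c\|x_n-z_n\|^2\le\|x_n-p\|^2. \tag{6}$$

Therefore

$$\|x_{n+1}-p\|\le\alpha_n\|u-p\|+(1-\alpha_n)\|z_n-p\|. \tag{7}$$

Since $\|z_n-p\|\le\|x_n-p\|$, induction gives $\|x_n-p\|\le\max\{\|u-p\|,\|x_1-p\|\}$. By (6), $\{y_n\}$ and $\{z_n\}$ are bounded as well.

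**STEP II: a recursion for $d_n:=\|z_n-p\|^2$.** Apply $\|\xi+\eta\|^2\le\|\xi\|^2+2\langle\eta,\xi+\eta\rangle$ with $\xi=(1-\alpha_n)(y_n-p)$ and $\eta=\alpha_n(u-p)$. Together with (6), this gives

$$d_{n+1}+c\|x_{n+1}-z_{n+1}\|^2\le\|x_{n+1}-p\|^2\le(1-\alpha_n)d_n+2\alpha_n\langle u-p,\,x_{n+1}-p\rangle .$$

Thus

$$d_{n+1}\le(1-\alpha_n)d_n+\alpha_n\delta_n,\qquad\delta_n:=2\langle u-p,\,x_{n+1}-p\rangle-\frac c{\alpha_n}\|x_{n+1}-z_{n+1}\|^2. \tag{8}$$

**STEP III: $\limsup_n\delta_n\le0$.** Otherwise there are $\varepsilon>0$ and $n_1<n_2<\cdots$ with $\delta_{n_j}\ge\varepsilon$. By (F2), we may assume that $x_{n_j+1}\rightharpoonup w\in C$. Since $\delta_{n_j}>0$,

$$c\|x_{n_j+1}-z_{n_j+1}\|^2\le2\alpha_{n_j}\langle u-p,\,x_{n_j+1}-p\rangle\to0 ,$$

so $w\in(A+B)^{-1}(0)$ by Lemma 2.2(ii). Also $x_{n+1}-y_n=\alpha_n(u-y_n)\to0$. Hence $M_{n_j}z_{n_j}=y_{n_j}\rightharpoonup w$, and $w\in F(T)$ by Lemma 2.1(ii). Thus $w\in\Omega$, and (F3) yields the contradiction

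$$\varepsilon\le\lim_{j\to\infty}2\langle u-p,\,x_{n_j+1}-p\rangle=2\langle u-p,\,w-p\rangle\le0 .$$

**STEP IV: $x_n\to p$.** Given $\varepsilon>0$, choose $N$ such that $\delta_n\le\varepsilon$ for $n\ge N$. For these $n$, (8) gives $d_{n+1}-\varepsilon\le(1-\alpha_n)(d_n-\varepsilon)$. By condition (ii),

$$d_{n+1}-\varepsilon\le d_N\prod_{i=N}^n(1-\alpha_i)\to0 .$$

As $\varepsilon$ is arbitrary, $d_n\to0$. Now (7) and condition (i) give $x_n\to p$. ∎

The choice $k=\beta=0$ gives the nonspreading case, which is the setting of Liu *et al.* [11].

**Corollary 3.2.** *Let $C$, $A$, $B$, $\{\alpha_n\}$ and $\{\sigma_n\}$ be as in Theorem 3.1. Let $T:C\to C$ be nonspreading, with $\Omega:=F(T)\cap(A+B)^{-1}(0)\ne\emptyset$. Then, for any $x_1,u\in C$, the sequence*

$$x_{n+1}=\alpha_nu+\frac{1-\alpha_n}{n}\sum_{i=0}^{n-1}T^iJ_{\sigma_n}(I-\sigma_nA)x_n$$

*converges strongly to $P_\Omega u$.*

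**Remark 3.3.** Formula (11) of [5] prints $y_n=\sum_{i=1}^{n-1}T_\beta^iz_n$. The proof there, from its formula (13) on, uses the mean in our (5), which is evidently the intended definition. The printed version cannot be taken literally. For $C=H=\mathbb R$, $A=B=0$, $T=I$ and $u=x_1=1$, it gives $x_{n+1}=\alpha_n+(1-\alpha_n)(n-1)x_n\to\infty$.

**Remark 3.4.** Steps II and III of [5] need $\|x_{n_j}-p\|-\|x_{n_j+1}-p\|\to0$, but they invoke only the existence of $\lim_j\|x_{n_j}-p\|$. The argument there also assigns the weak limit of $\{x_{n_j}\}$ to $\{x_{n_j+1}\}$ without proof. Neither issue arises above, because both constraints are checked on the single sequence $\{x_{n_j+1}\}$.

**Remark 3.5.** The theorem of Aoyama *et al.* [2], as stated in [1, Theorem 5.3], covers iterations $x_{n+1}=\alpha_nu+(1-\alpha_n)U_nx_n$. One of its hypotheses is that, for bounded $\{v_n\}$ and a common fixed point $p$,

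$$\|v_n-p\|-\|U_nv_n-p\|\to0\quad\Longrightarrow\quad v_n-U_nv_n\to0 .$$

This can fail for $U_n=M_nG_{\sigma_n}$. Take $C=H=\mathbb R$, $A=B=0$, $k=\beta=0$ and $Tx=|x|$. This mapping is nonspreading because $\big||x|-|y|\big|\le\big||x|-y\big|$ for all $x,y$. For $p=0$ and $v_n=-1$ we get $U_nv_n=1-2/n$, which violates the implication. So a small decrease in the distance to $p$ does not force the mean to be close to its starting point. The recursion (8) requires no such property.

**Remark 3.6.** The ingredients have the following sources.

- The telescoping argument in Lemma 2.1 is that of [9, 14], also used in [5]. Inequality (3) is formula (15) of [5] with the square completed.
- The conclusions of Lemma 2.2 are standard in forward-backward splitting (see [3]). Here both are read off from (4).
- The closedness and convexity of the fixed point set of a quasi-nonexpansive mapping is due to Dotson [4].
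- Step IV is the usual proof of a special case of Xu's lemma [16].
- Passing between a Halpern sequence and its image under the mapping appears, for one nonexpansive mapping, in Leuştean and Nicolae [10].
- Absorbing a residual divided by $\alpha_n$ into $\delta_n$ is a known device. We recall it from work on Halpern-type methods for split feasibility problems, but cannot identify its first use.
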